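\documentclass[amssymb,amsmath,aps,pre,preprint]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A sharp size threshold in the fast dynamics of a population of weakly noisy map neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $N$ Courbage--Nekorkin--Vdovin map neurons with all-to-all electrical coupling of unit strength and independent Gaussian noise of amplitude $\sigma\to0$. The recovery variable is frozen and serves as an input, and $N\approx\sigma^{-\gamma}$. For an open set of parameters, with a small slope of the cubic and a small jump at the firing threshold, we prove that $\gamma=1$ separates two kinds of collective behavior at times between $\sigma^{-2}$ and $\exp(\frac14\log^2\sigma)$. For $0<\gamma<1$ and nearly synchronous initial states, the mean field has the statistics of one chaotic neuron, uniformly in the input. For $\gamma>1$, every input is approached by narrow windows in which a suitably prepared Gaussian cloud fires periodically, and the resulting rates fill an interval. Hence no mean-field model independent of $N$ predicts the firing rate on both sides of the threshold. We also prove the periodic locking, with the same threshold, at the standard parameter values $a=0.1$, $d=0.45$, $\beta=0.4$.
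\end{abstract}

\maketitle

Neural populations are commonly described by a few collective variables. Map neurons are a convenient test of such descriptions, because a single map can spike or burst chaotically \cite{ICS11,CNV07}. Franovi\'c, Maslennikov, Ba\v{c}i\'c and Nekorkin \cite{FMBN17} used Gaussian closure to derive a deterministic mean-field ($MF$) model for noisy Courbage--Nekorkin--Vdovin neurons, and judged its validity by comparing firing rates with simulations. Two expectations accompany reductions of this kind. Weak noise should leave a strongly coupled population close to a single neuron, and the exact size of a large population should not matter. Neither is evident here, since the map jumps at the firing threshold. However narrow the cloud of neurons is, a chaotic orbit can place it across the threshold, where it is cut into distant clusters.

For smooth maps, the macroscopic effects of independent noise have been studied by simulations and formal expansions \cite{SCK99,TK01,DDCM04}. In particular, noise averages the local map and can change its bifurcations \cite{DDCM04}. Rigorous stochastic stability results are available for a single piecewise expanding map \cite{K82}, as are counterexamples based on periodic turning points \cite{BK97}. Finite networks can be stochastically stable while their thermodynamic limit is bistable \cite{BKZ09}. Estimates uniform in time and size are known for Lipschitz maps with sufficiently strong noise \cite{TT26}. These results do not cover a discontinuous network that grows as its noise vanishes.

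Here we treat that limit for the equations and the coupling strength of Ref.~\cite{FMBN17}, with the recovery variable frozen. In an open parameter region with small slope and small jump, we show that $(i)$ nearly synchronous networks of size $N\approx\sigma^{-\gamma}$, $0<\gamma<1$, have the long-time statistics of a single neuron, whereas $(ii)$ for $\gamma>1$, suitable inputs and Gaussian initial data produce a whole interval of limiting rates. We further show that $(iii)$ the locking behind $(ii)$ occurs, with the same threshold, at the neuron parameters used in Ref.~\cite{FMBN17}. The main difficulty is $(i)$, where we must exclude every way in which a fragmented population could remain trapped.

Section~\ref{sec:model} introduces the model and states the theorems. Section~\ref{sec:small} derives the reduced dynamics of small networks, with the longest estimate deferred to the Appendix. Section~\ref{sec:lock} analyzes locking in large networks, and Sec.~\ref{sec:response} treats the dependence on the input, including slow recovery. Section~\ref{sec:summary} discusses the results and their limits.

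\section{The population model and the size threshold}\label{sec:model}

The population obeys
\begin{align}
x_{i,n+1}&=x_{i,n}+G(x_{i,n})-\beta H(x_{i,n}-d)-y_{i,n}+c(X_n-x_{i,n})+\beta\sigma\xi_{i,n},\nonumber\\
y_{i,n+1}&=y_{i,n}+\epsilon(x_{i,n}-J).\label{full}
\end{align}
Here $G(x)=x(x-a)(1-x)$, $H$ is the indicator of $[0,\infty)$, $X_n$ is the mean of the $x_{i,n}$, and the $\xi_{i,n}$ are independent standard normal variables. Noise is measured in units of the jump $\beta$. We fix $a=0.1$ and $c=1$, as in Ref.~\cite{FMBN17}. Except in Corollary~\ref{cor:slow}, we take $\epsilon=0$ and $y_{i,n}=y$. In terms of $z=(x-d)/\beta$ and its mean $Z$,
\begin{equation}
z_{i,n+1}=Z_n+g(z_{i,n})-H(z_{i,n})+\sigma\xi_{i,n},\qquad g(z)=\omega+\eta z+q(z),\label{net}
\end{equation}
where $\eta=G'(d)$ and $q(z)=\beta(1+a-3d)z^2-\beta^2z^3$. We call $\omega=[G(d)-y]/\beta$ the input. A neuron fires when $z\ge0$, and the firing rate is
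\[
R_T=\frac1{NT}\sum_{n<T}\sum_iH(z_{i,n}).
\]
An isolated noiseless neuron follows $f_\omega(z)=z+g(z)-H(z)$.

Our main parameter region is
\begin{equation}
0<\eta<\eta_0,\qquad0<\beta<\beta_0(\eta),\qquad\omega\in\Omega=[\eta+10\eta^2,\eta+11\eta^2].\tag{R}
\end{equation}
The absolute constant $\eta_0$ and the continuous positive function $\beta_0$ are taken sufficiently small. One obtains a small $\eta$ by placing $d$ slightly to the right of the local minimum of $G$.

Under (R), $f_\omega$ maps $\mathcal K=[-1-2\eta,2\eta]$ into itself. It is piecewise $C^2$, has slope bounded below by a number above one, and has one discontinuity. Such a map has a unique absolutely continuous invariant probability $\mu_\omega$, which gives the time averages of Lebesgue almost every orbit \cite{LY73,LY78}. Let $m_-$ and $m_+$ be the shortest and longest interspike intervals following a firing position in $[0,\omega)$. We shall see that $m_+-m_-\ge1/(15\eta)$.

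Throughout,
\[
N=\lceil\sigma^{-\gamma}\rceil,\qquad\ell=\lceil\log(1/\sigma)\rceil,\qquad h=\sigma\ell^2,\qquad T_\sigma=e^{\ell^2/4}.
\]
A time limit is natural, since a rare large kick can throw a neuron into the region where the cubic map diverges. A state is \emph{coherent} if all $z_i$ lie in an interval of length $h$ that meets $[-1,0]$.

\begin{theorem}\label{thm:small}
Assume \textup{(R)} and $0<\gamma<1$. Let $\sigma\to0$, with arbitrary inputs $\omega_\sigma\to\omega$ in $\Omega$, arbitrary coherent initial states, and $\sigma^{-2}\le T\le T_\sigma$. Then, in probability,
\[
R_T\to\int H\,d\mu_\omega,\qquad\frac1T\sum_{n<T}\phi(Z_n)\to\int\phi\,d\mu_\omega
\]
for every continuous $\phi$. For small $\sigma$ and each $n\in[1/\sigma,T_\sigma]$, the population has diameter at most $h$ with probability at least $1-\sigma^{1/4}$.
\end{theorem}

Since $\omega_\sigma$ is arbitrary, the limits are continuous in $\omega$ and the convergence is uniform on $\Omega$.

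Let $\theta_n\in\mathbb R$ and $\hat\chi_n\in\{0,1\}$ be sequences of period at most $\ell$. The network is \emph{locked} to them if, at every $n\le T_\sigma$, we have $|Z_n-\theta_n|\le h$, and $H(z_{i,n})=\hat\chi_n$ for all but a fraction $\sigma$ of the neurons.

\begin{theorem}\label{thm:large}
Let $\gamma>1$, $\sigma\to0$ and $\sigma^{-2}\le T\le T_\sigma$.

\textup{(a)} Assume \textup{(R)}, with $\omega$ interior to $\Omega$, and choose any $R\in[1/(m_+-2),1/(m_-+2)]$. There are inputs $\omega_\sigma\to\omega$ and i.i.d.\ normal initial values for which the network is initially coherent and locked with probability tending to one, and $R_T\to R$ in probability.

\textup{(b)} For $d=0.45$ and $\beta=0.4$, the same holds for every $R\in[1/10,1/8]$, with suitable $|y_\sigma|\le10^{-3}$. If $\gamma$ is replaced by any exponent in $(0,1)$, with the inputs and initial laws unchanged, the probability of locking to these sequences tends to zero.
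\end{theorem}

Combine Theorems~\ref{thm:small} and~\ref{thm:large}(a) with $R\ne\int H\,d\mu_\omega$. Two populations then have identical parameters, noise amplitude and initial law, and both sizes diverge, yet their rates have different limits. No model independent of $N$ can predict both.

The threshold has a simple origin. Each neuron that fires ahead of the others displaces the mean by $1/N$. For $N\gg1/\sigma$, the tail of the cloud supplies a feedback fine enough to correct errors of order $\sigma$. For $N\ll1/\sigma$, even one neuron overcorrects.

\section{Derivation of the reduced dynamics of small networks}\label{sec:small}

In this section and the Appendix we assume (R) and $0<\gamma<1$. Let $\nu=O(\beta)$ be the $C^2$ norm of $q$ on $[-3,3]$, which we take below $\eta^{10}$. Put
\[
\rho=1+\eta,\qquad L=\lfloor(2\eta)^{-1}\log(1/\eta)\rfloor,\qquad\alpha=10^{-6}.
\]
Since $\rho^L\sim\eta^{-1/2}$, we may assume $\rho^{\alpha L}\ge10^4$. Constants $C$ may depend on the fixed parameters, but not on $\sigma$, which is always small. Constants in $O(\eta^j)$ and $O(\nu)$ are absolute. Up to time $T_\sigma$, all $|\xi_{i,n}|\le\ell$ outside an event of probability $\sigma^{10}$. We may therefore condition each noise variable on this bound when convenient.

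\subsection{Geometry of the cloud}

It helps to allow weights and bounded errors. A \emph{history} consists of finitely many particles with weights $w_i\ge0$ of sum one, which start from a coherent state and satisfy
\begin{equation}
z_{i,n+1}=Z_n+g(z_{i,n})-\chi_{i,n}+e_{i,n},\qquad Z_n=\sum_iw_iz_{i,n},\qquad|e_{i,n}|\le h.\label{hist}
\end{equation}
The firing \emph{decisions} $\chi_{i,n}\in\{0,1\}$ must equal $H(z_{i,n})$ when $|z_{i,n}|>h$. The input may vary within $\Omega$. A step is \emph{critical} if some $|z_{i,n}|\le\eta/4$.

\begin{lemma}\label{lem:volley}
In every history, $z_{i,n}\in[-3,1]$ and $Z_n\in\mathcal K$. Firing occurs in volleys separated by more than $L+4$ steps. At the first step $m$ of a volley, and at the preceding step, the diameter is at most $\eta^4$. Either all particles fire at $m$, or an early group of weight $p$ fires at $m$, the remaining late group fires at $m+1$, and only early particles can fire at $m+2$. In the second case the positions are, up to $O(\eta^2)$,
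\begin{equation}
\begin{array}{c|cc}
&m+1&m+2\\\hline
\text{early}&\ \eta-1\ &\eta-p\\
\text{late}&\eta&\ 2\eta-p-1
\end{array}\label{table}
\end{equation}
and all are below $-1/2$ at $m+3$. Any $L$ consecutive steps contain at most four critical steps.
\end{lemma}

\begin{proof}
We use induction over volleys. Given the diameter bound at $m$, we have $-2\eta^4\le Z_m\le\eta+O(\eta^2)$. If not all particles fire, all have $|z_{i,m}|\le2\eta^4$, and two iterations give \eqref{table}. In particular $Z_{m+2}=-1+(2-p)\eta+O(\eta^2)$, and the weight firing at $m+2$ is at most $2\eta$. In either case the volley leaves all particles in $[-3,-1/2)$, with $W=Z+1+10\eta\in[8\eta,13\eta]$.

While no particle fires,
\[
W_{n+1}=\rho W_n+(\omega-\eta-10\eta^2)+O(\eta^4),
\]
and the diameter satisfies $D_{n+1}\le2\eta D_n+2h$. No particle fires at $n+1$ if $W_n\le1/2$. It takes more than $L+4$ steps for $W$ to reach $1/2$, and by then $D\le\eta^4$. Near the threshold, $Z$ advances by at least $0.9\eta$ per step. Hence only the steps $m-1,\dots,m+2$ can be critical.
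\end{proof}

Repeated cuts may create many clusters, but they cannot be evenly spaced. Define the accumulated error
\[
E_n=(2\eta)^nh+2\sum_{k<n}(2\eta)^{n-1-k}\max_i|e_{i,k}|\le3h.
\]

\begin{lemma}\label{lem:three}
For any three particles of a history at time $n$, the smallest mutual distance is at most one tenth of the largest, plus $2E_n+\sigma^2$.
\end{lemma}

\begin{proof}
The difference of two particles obeys
\[
u_{k+1}=\lambda_ku_k-(\chi_{i,k}-\chi_{j,k})+e_{i,k}-e_{j,k},
\]
where $\lambda_k\in[\eta-\nu,\eta+\nu]$ is a divided difference of $g$. If the three decisions agreed during the last $\min(n,\ell)$ steps, all distances are at most $4(2\eta)^\ell+E_n$, which suffices.

Otherwise let $m\ge n-\ell$ be their last disagreement. The later diameters of the triple sum to at most $6$. The three products $\prod_{m<k<n}\lambda_k$ therefore agree within a factor $e^{O(\nu/\eta)}\le2$. Two of the decisions at $m$ agree, and for that pair $|\lambda_mu_m|\le8\eta$. For either other pair, $|\lambda_mu_m\mp1|\ge1-8\eta$. The errors contribute at most $E_n$ to each final distance. Thus $\min\le20\eta(\max+E_n)+E_n$.
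\end{proof}

We follow the growth of curves that are cut by discontinuities, as in the theory of billiards \cite{CM06}. A \emph{family} at time $n$ is a set of histories depending smoothly on a parameter $t$ in an interval $I$, with decisions before $n$ independent of $t$. It is \emph{rigid} if all velocities $\partial_tz_{i,n}(t)$ have the same sign and agree within a factor $1.1$. Its \emph{length} is $s_n=|I|\min_{i,t}|\partial_tz_{i,n}|$.

Suppose that $t$ shifts all particles equally at one time, with weights and later errors fixed. The velocity vector is then multiplied at each step by the nonnegative matrix
\[
M=\mathbf1w^{\mathsf T}+\operatorname{diag}g'(z_i).
\]
Its entries agree within a factor $1+O(\nu)$, and in $k$ steps they grow by a factor between $\rho^{0.99k}$ and $\rho^{1.01k}$. For two values of $t$, the matrices at time $j$ agree entrywise within a factor $1+O(\nu s_j/\eta)$. Since $\sum_{j\le n}s_j\le3s_n/\eta$, the family is rigid as long as $s_n\le1$.

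\begin{lemma}\label{lem:prune}
If a rigid family has $s_n\ge20E_n+10\sigma^2$, then on the first, middle or last tenth of $I$ no particle is at $0$ at time $n$.
\end{lemma}

\begin{proof}
Otherwise the central member has particles in $[0.4s_n,0.55s_n]$, in $[-0.055s_n,0.055s_n]$ and in $[-0.55s_n,-0.4s_n]$. This contradicts Lemma~\ref{lem:three}.
\end{proof}

To \emph{prune} a family is to pass to such a closed tenth whenever a particle meets $0$, and to continue with the decisions $H(z_i)$. While $s_n\le\eta/5$, each such step is critical for every member. Pruning over $k$ steps therefore retains a fraction of $I$ of at least
\begin{equation}
10^{-4(k/L+1)}\ge10^{-4}\rho^{-\alpha k}.\label{retain}
\end{equation}

Once the length reaches $\eta/10$, we can also \emph{merge} the clusters. We shorten the family to length $\eta/10$ whenever it is longer, and continue pruning. Its length stays above $10^{-6}\eta\gg\eta^4$. When pruning at a step with diameter at most $\eta^4$, we choose the first or last tenth so that all particles lie strictly on the same side of $0$. If no pruning is needed at such a step, they already do. After the current volley, all particles thus take identical decisions.

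\subsection{Reduction to one neuron}

Call a state \emph{free} if its diameter is at most $h$ and $|Z|>h$. We compare the network with the scalar chain on $\mathcal K$
\begin{equation}
\tilde Z_{n+1}=f_\omega(\tilde Z_n)+\sigma N^{-1/2}\tilde\xi_n,\label{scalar}
\end{equation}
where all noise variables are standard normal, conditioned on absolute value at most $\ell$.

\begin{lemma}\label{lem:scalar}
From a free state, the next diameter is at most $h$, and the next mean can be coupled to a step of \eqref{scalar} with failure probability at most $\sigma^{1/2}$. From any initial law, \eqref{scalar} has density at most $C$ at all times $n\ge\ell^2$. If its initial density is at most $C'$, all later densities are at most $CC'$.
\end{lemma}

\begin{proof}
In a free state all decisions agree. The next diameter is at most $2\eta h+2\sigma\ell\le h$, and
\[
Z_{n+1}=f_\omega(Z_n)+O(h^2)+\frac\sigma N\sum_i\xi_{i,n}.
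\]
The two transition laws differ in total variation by at most $Ch^2\sqrt N/\sigma+\sigma^{10}\le\sigma^{1/2}$.

Consider a composition of $L$ maps $f_\omega+e_j$ with $|e_j|\le h$. Each orbit fires at most once, and advances by at least $\eta/2$ per step near $0$. The discontinuities are therefore at least $1/C$ apart. The slope exceeds $8$ and the second derivative is bounded. The Lasota--Yorke estimate \cite{LY73} for its transfer operator reads
\[
\operatorname{Var}(P\psi)\le\tfrac12\operatorname{Var}\psi+C\|\psi\|_1,
\]
with densities extended by zero outside $\mathcal K$. It survives averaging over the $e_j$, and one step increases variation by at most a constant factor. Any law acquires a density of variation at most $C\sqrt N/\sigma$ after one noisy step, which gives the second claim. For the third, dominate the initial density by $C'\mathbf1_{\mathcal K}$.
\end{proof}

The key estimate, proved in the Appendix, says that no configuration traps the network.

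\begin{proposition}\label{prop:escape}
Start \eqref{net} from the last state of any history with $N$ equal weights. With probability at least $\sigma^{1/10}$, it is free at all times in $[\ell^2,2\ell^2]$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Use the conditioned noise, so that every trajectory is a history. Let $F_n$ be the event that the network is free throughout $[n-\ell^2,n]$. Lemma~\ref{lem:scalar} gives
\[
\Pr(F_n\setminus F_{n+1})\le(\ell^2+1)\sigma^{1/2}+Ch\le\sigma^{0.4}.
\]
Together with Proposition~\ref{prop:escape}, this yields
\[
\Pr(F_{n+2\ell^2}^c)\le(1-\sigma^{0.1})\Pr(F_n^c)+2\ell^2\sigma^{0.4}.
\]
Hence $\Pr(F_n^c)\le3\ell^2\sigma^{0.3}$ for $n\ge1/\sigma$, which proves the diameter bound.

Fix $k$. By Lemma~\ref{lem:scalar}, $(Z_n,\dots,Z_{n+k})$ is within $o(1)$ in total variation of a scalar chain whose initial density is at most $C$. Let $\phi$ be continuous or equal to $H$. Almost every orbit of $f_\omega$ avoids $0$. Dominated convergence therefore gives, uniformly in $n\ge1/\sigma$,
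\[
\mathbb E\Big|\frac1k\sum_{j<k}\phi(Z_{n+j})-\int\phi\,d\mu_\omega\Big|
\le C\int_{\mathcal K}\Big|\frac1k\sum_{j<k}\phi(f_\omega^jz)-\int\phi\,d\mu_\omega\Big|\,dz+o(1).
\]
The last integral tends to zero as $k\to\infty$. Average over blocks of length $k$, and note that in a free state every decision equals $H(Z)$.
\end{proof}

\section{Analysis of locking in large networks}\label{sec:lock}

This section does not assume (R). Fix an input $\omega_*$. Consider a synchronous population that stands exactly at the threshold without firing, and one stray neuron of zero weight that does fire. Their positions $\theta_n$ and $\theta_n+u_n$ satisfy $\theta_0=u_0=0$, $\theta_1=\omega_*$, $u_1=-1$, and then
\[
\theta_{n+1}=f_{\omega_*}(\theta_n),\qquad u_{n+1}=g(\theta_n+u_n)-g(\theta_n)-H(\theta_n+u_n)+H(\theta_n).
\]
Put $\Lambda_n=\prod_{j<n}[1+g'(\theta_j)]$. We call the orbit a \emph{lockable cycle} of period $k\ge2$, with multiplier $\Lambda=\Lambda_k$, if
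\begin{itemize}
\item[(L1)] $\theta_k=0$, while $\theta_n\ne0$ and $\theta_n+u_n\ne0$ for $0<n<k$;
\item[(L2)] $0<-u_k<\min_{0<n<k}|\theta_n|$, and $0<g'\le1/3$ on $[\theta_n+u_k,\theta_n]$ for $0\le n<k$;
\item[(L3)] $\kappa_0:=-\sum_{n<k}u_n/\Lambda_{n+1}\ge30\Lambda^2|u_k|$.
\end{itemize}
The cycle is unstable, since $\Lambda>1$. Extend $\theta_n$ periodically, with decisions $\hat\chi_n=H(\theta_n)$, except that $\hat\chi_n=0$ at multiples of $k$. By (L2), the stray takes these decisions from time $k$ on. For $n\ge k$ we thus set $u_{n+1}=g(\theta_n+u_n)-g(\theta_n)$, so that $u_n<0$ and $|u_{n+1}|\le|u_n|/3$. The numbers $\kappa_j=-\sum_{n<k}u_{jk+n}/\Lambda_{n+1}$ satisfy
\begin{equation}
\sum_{j\ge1}|\kappa_j|\le\tfrac32|u_k|\le\kappa_0/(20\Lambda^2).\label{memory}
\end{equation}

Let $S$ be the variance at time $0$ of the periodically stationary solution of $\zeta_{n+1}=g'(\theta_n)\zeta_n+\xi_n$. Write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. Define $x_*\sim\sqrt{2\ell}$ by $\kappa_0\varphi(x_*)=\sigma\sqrt S$, and put
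\[
\delta_*=-\sigma\sqrt S\,x_*,\qquad\sigma'=\sigma\sqrt S/x_*.
\]
The locking window consists of the inputs $\omega$ with
\begin{equation}
(\omega-\omega_*)\sum_{n=1}^k\frac{\Lambda}{\Lambda_n}=(1-\Lambda)\delta_*+\sigma'(\Lambda+\Delta),\qquad|\Delta|\le\frac1{10\Lambda}.\label{window}
\end{equation}

\begin{proposition}\label{prop:lock}
Fix a lockable cycle. Take $\omega$ as in \eqref{window}, and independent normal $z_{i,0}$ of mean $\delta_*$ and variance $\sigma^2S$. As $\sigma\to0$, the probability of locking to $(\theta_n,\hat\chi_n)$ tends to one if $\gamma>1$, and to zero if $0<\gamma<1$.
\end{proposition}

\begin{proof}
Let $\gamma>1$. Write $z_{i,0}=\delta_*+\sigma\zeta_{i,0}$, and set $\zeta_{i,n+1}=g'(\theta_n)\zeta_{i,n}+\xi_{i,n}$. These processes are independent. With probability tending to one, the following statements hold up to time $T_\sigma$.

First, $|\zeta_{i,n}|\le2\ell$, and the population mean of $\zeta_{i,n}$ has absolute value at most $2\ell/\sqrt N$. Second, uniformly in $r$ and $|U|\le1$, the fraction of neurons with
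\begin{equation}
\delta_*+\sigma'U+\sigma\zeta_{i,rk}\ge0\label{tail}
\end{equation}
is $(1+o(1))\sigma'e^U/\kappa_0$. Third, only a fraction $o(\sigma')$ satisfy \eqref{tail} with $U=1$ both at $r$ and at one of its $\ell$ predecessors.

Indeed, \eqref{tail} has probability $\bar\Phi(x_*-U/x_*)\sim\sigma'e^U/\kappa_0$. Correlations between distinct multiples of $k$ are at most $1/3$, so a double occurrence has probability at most $\sigma^{3/2-o(1)}$. Since $N\sigma'$ exceeds a positive power of $1/\sigma$, Chernoff's inequality on a grid of mesh $1/\ell$ in $U$ gives the last two statements.

Now define
\begin{align*}
\theta_{n+1}+\delta_{n+1}&=Z_n+g(\theta_n+\delta_n)-\hat\chi_n,&\delta_0&=\delta_*,\\
\tilde z_{i,n+1}&=Z_n+g(\tilde z_{i,n})-\hat\chi_n+\sigma\xi_{i,n},&\tilde z_{i,0}&=z_{i,0}.
\end{align*}
Thus $\tilde z_i$ is a copy of neuron $i$ forced to take the periodic decisions. Write $\delta_{rk}=\delta_*+\sigma'U_r$, and let $p_r$ be the fraction firing at time $rk$. We prove by induction in time that $|U_r|\le1/(4\Lambda)$ and $|\delta_n|\le h$. While these bounds hold, contraction gives
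\begin{equation}
\tilde z_{i,n}=\theta_n+\delta_n+\sigma\zeta_{i,n}+O(h^2).\label{gauss}
\end{equation}

Consider the offset $o_{i,n}=z_{i,n}-\tilde z_{i,n}$. It vanishes until neuron $i$ first fires at a multiple of $k$. Suppose the neuron fires at time $jk$ with $o_{i,jk}\le0$. Then $0\le z_{i,jk}\le\tilde z_{i,jk}\le2h$, so by (L1) it follows the stray up to $O(h)$ for $k$ steps. By (L2), its offset is then negative and contracts, and it takes the periodic decisions until it next fires at a multiple of $k$. During this time
\[
o_{i,n}=u_{n-jk}+O(h\,2^{-(n-jk)}).
\]
At a repeated firing the remaining offset is $O(h)$, so it can be absorbed in the error of the new firing. Averaging over neurons gives
\begin{equation}
\frac1N\sum_io_{i,n}=\sum_{jk\le n}p_ju_{n-jk}+O(h\max_jp_j).\label{offset}
\end{equation}
A neuron that has not fired at the last $\ell$ multiples of $k$ has offset $O(4^{-\ell})=o(\sigma')$. The tail statements therefore give $p_r=(1+o(1))\sigma'e^{U_r}/\kappa_0$.

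Equations \eqref{gauss} and \eqref{offset} now yield
\[
\delta_{n+1}=[1+g'(\theta_n)]\delta_n+\omega-\omega_*+\sum_{jk\le n}p_ju_{n-jk}+o(\sigma').
\]
In particular $|\delta_n|\le C\sigma\sqrt\ell\le h$ during the next period. Summing over that period and using \eqref{window}, we obtain, uniformly in $r$,
\begin{equation}
U_{r+1}=\Lambda(1+U_r-e^{U_r})+\Delta-\Lambda\sum_{j=1}^r\frac{\kappa_j}{\kappa_0}e^{U_{r-j}}+o(1).\label{normal}
\end{equation}
By \eqref{memory}, the three explicit terms are bounded by $0.04/\Lambda$, $0.1/\Lambda$ and $0.07/\Lambda$. This closes the induction. At each step only a fraction $O(\sigma')$ of the decisions differ from $\hat\chi_n$, and $|Z_n-\theta_n|\le C\sigma\sqrt\ell$. The network is locked.

Now let $0<\gamma<1$, and suppose $|Z_n-\theta_n|\le h$ for $n\le\ell^2$. As long as all decisions equal $\hat\chi_n$, the diameter is at most $h$. A first violation would give $|Z_{n+1}-\theta_{n+1}|\ge1/N-Ch>h$, so none occurs. Condition on everything except the standard normal variable $t=N^{-1/2}\sum_i\xi_{i,0}$. With the periodic decisions imposed, $\partial_tZ_n\ge\sigma N^{-1/2}(1+1/C)^{n-1}$ while the orbit stays near the cycle. The possible $t$ therefore lie in an interval of length at most $C\ell^2\sqrt N(1+1/C)^{-\ell^2}$, which tends to zero.
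\end{proof}

Locking does not require a markedly non-Gaussian cloud. By \eqref{gauss} and \eqref{offset}, at every step all but a fraction $h$ of the neurons lie within $o(\sigma)$ of $Z_n+\sigma\zeta_{i,n}$, where the $\zeta_{i,n}$ are i.i.d.\ normal in $i$.

\section{Response to the input}\label{sec:response}

It remains to find lockable cycles with prescribed rates. Once their rates approach $R$, Theorem~\ref{thm:large} follows from Proposition~\ref{prop:lock} by changing the cycle sufficiently slowly as $\sigma\to0$.

\begin{proof}[Proof of Theorem~\ref{thm:large}(a)]
Partition the firing positions $[0,\omega)$ into branches according to the next interspike interval. The return map sends every branch except the two extreme ones increasingly onto $[0,\omega)$. Just after a spike, $g$ lies between $11\eta^2$ and $13\eta^2$, up to $O(\eta^3)$. These branches therefore have widths between $10\eta^2$ and $14\eta^2$, which also gives the bound on $m_+-m_-$.

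Call the branches with intervals $m_-+2,\dots,m_+-2$ admissible. They are at distance at least $\eta^2$ from both ends of $[0,\omega)$. Take an arbitrarily short interval of inputs around $\omega$, on which this persists and the branch endpoints move by less than $\eta^3$.

The pair $(\theta_n,\theta_n+u_n)$ is a history with weights $(1,0)$, for arbitrarily small $h$. Its velocities with respect to the input obey $v\mapsto Mv+\mathbf1$, so this family is rigid by the argument in Sec.~\ref{sec:small}. Prune it until its length reaches $\eta/10$, and merge it until both particles fire together at some time $n_0$. The values of $\theta_{n_0}$ then cover an interval of length at least $10^{-6}\eta$, which crosses an admissible branch.

Prescribe any finite word of admissible intervals. Composing inverse branches gives a point of the crossed branch, continuous in the input, whose later spikes follow this word and which then lands exactly at $0$. By the intermediate value theorem, $\theta_{n_0}$ equals this point at some input $\omega_*$. Let $k$ be the landing time.

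Between $n_0$ and $k$, the orbit stays at distance at least $\eta^2/2$ from $0$, and the stray takes the same decisions. Hence (L1) holds, $\min_{0<n<k}|\theta_n|$ is bounded below independently of the word, and
\[
|u_k|\le(2\eta)^{k-n_0},\qquad\Lambda\le(1+2\eta)^k.
\]
By \eqref{table} with $p=0$, the stray fires twice in the first volley, and $(u_1,u_2,u_3)=(-1,1,-1)+O(\eta)$. Equal decisions preserve the sign of $u_n$. In any later split the stray is late, and \eqref{table} with $p=1$ again leaves it below. Thus $u_k<0$. The terms with $n>3$ contribute $O(\eta^{0.4})$ to $\kappa_0$, so $\kappa_0\ge1/2$.

Conditions (L2) and (L3) therefore hold for all sufficiently long words. The mean interval of such a word can approach any number in $[m_-+2,m_+-2]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}(b)]
Write $x_n=d+\beta\theta_n$ and let $|y|\le10^{-3}$. On $[0.13,0.55]$ we have $0.13\le G'\le0.31$. For fixed decisions, $x_n$ decreases with $y$. Direct iteration gives, to three decimals,
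\[
\begin{array}{r|cccccccc}
y&x_1&x_2&x_3&x_4&x_5&x_6&x_7&x_8\\\hline
10^{-3}&.536&.243&.268&.300&.341&.395&.464&.154\\
-10^{-3}&.538&.247&.276&.312&.358&.419&.498&.198
\end{array}
\]
Throughout this range, $\beta(u_1,\dots,u_4)$ is within $0.01$ of $(-0.4,0.30,-0.32,-0.03)$. Afterwards $u_n$ stays negative and contracts by a factor at most $0.31$ while the decisions agree. In particular they agree at $n=7$.

The two values of $x_8$ are more than two iterations apart. Hence, on a subinterval of inputs, the next firing position sweeps continuously through $(0.45,0.535)$. For every $|y|\le10^{-3}$, a spike at $0.47$ is followed by an interval of at least $11$ steps, and a spike at $0.53$ by one of at most $7$. The branches with intervals $8$, $9$ and $10$ thus lie in $(0.47,0.53)$ and map onto $[d,x_1)$.

As in part (a), we can prescribe any word in these intervals, followed by a landing at $d$. Until that landing, $|x_n-d|\ge0.004$ for $n\ge1$, and the stray agrees with the population for $n\ge3$. All $u_n$ with $n\ge1$ are negative except $u_2<0.8$, so $\kappa_0\ge(1-u_2)/\Lambda_2>0.1$. Finally,
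\[
\Lambda^2|u_k|\le C(1.31^2\cdot0.31)^k\to0.
\]
Long words therefore give lockable cycles, with rates approaching any number in $[1/10,1/8]$. The constants in the last paragraph of the proof of Proposition~\ref{prop:lock} are uniform over these cycles, which gives the assertion for exponents in $(0,1)$.
\end{proof}

For $\epsilon>0$, each neuron has its own input, with $\omega_{i,n+1}=\omega_{i,n}+\epsilon(\hat J-z_{i,n})$ and $\hat J=(J-d)/\beta$. The uniformity in Theorem~\ref{thm:small} determines its slow drift.

\begin{corollary}\label{cor:slow}
Assume \textup{(R)} and $0<\gamma<1$, and condition each noise variable on $|\xi_{i,n}|\le\ell$. Let $\omega(\tau)$ solve $d\omega/d\tau=\hat J-\int z\,d\mu_\omega$ on $[0,\tau_1]$, in the interior of $\Omega$ and with nonzero speed. Start \eqref{full} coherently, with all $\omega_{i,0}=\omega(0)$. If first $\epsilon\to0$ and then $\sigma\to0$, then
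\[
\max_i\max_{n\le\tau_1/\epsilon}|\omega_{i,n}-\omega(\epsilon n)|\to0\quad\text{in probability}.
\]
\end{corollary}

\begin{proof}
Fix $\sigma$, and let $D_n$ be the diameter of the inputs. Stop before the mean input leaves $\Omega$ or $D_n$ exceeds $\sigma$. Until then the trajectory is a history.

Consider first a frozen common input. By Proposition~\ref{prop:escape}, from any history the law after $2\ell^2+1$ steps dominates a permutation-invariant measure of mass $1/C_\sigma$. Indeed, after the free stretch, the conditional means of the next positions lie within $\sigma\ell$ of each other. Hence $\mathbb E(z_{i,n}-z_{j,n})$ decays exponentially, uniformly over histories and inputs.

During a block of $m=\lceil\epsilon^{-1/2}\rceil$ steps starting at $n$, the true and frozen transition laws differ in total variation by at most $C_\sigma(D_n+\epsilon m)$. By telescoping, the conditional mean change of $\omega_i-\omega_j$ over the block has absolute value at most $C_\sigma\epsilon[1+m(D_n+\epsilon m)]$. The martingale formed by the centered block changes has total variance $O(\epsilon^{1/2})$. Gronwall's inequality gives $\max_nD_n\to0$ in probability as $\epsilon\to0$.

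Now use blocks of $\lceil\sigma^{-2}\rceil$ steps. As $\epsilon\to0$, their laws approach the frozen ones. The proof of Theorem~\ref{thm:small} applies from any history, so the mean input satisfies the integrated differential equation up to an error vanishing with $\sigma$. A scalar equation with a continuous nonzero right side has a unique solution, and the claim follows.
\end{proof}

\section{Summary and discussion}\label{sec:summary}

In region (R), with frozen recovery, the weak-noise reduction of an initially coherent population to one chaotic neuron holds uniformly in the input for $0<\gamma<1$ and fails for $\gamma>1$. Below the threshold, the limiting relation between input and rate is a continuous curve. Above it, the attainable limits contain an interval of rates over every interior input. The threshold concerns ordinary network sizes: the values $N=100$, $\beta=0.4$ and noise amplitude $10^{-3}$ in Ref.~\cite{FMBN17} give $N\sigma=0.25$.

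The exponential in \eqref{normal} is the tail of the error function that appears in the $MF$ model of Ref.~\cite{FMBN17}. It stabilizes an unstable cycle by small corrections, as in chaos control \cite{OGY90}, with a few stray neurons supplying the feedback. A deterministic model includes this term at every size, whereas a finite network can use it only when enough neurons occupy the tail.

The constant $\eta_0$ given by our proof is extremely small. We have not proved Theorem~\ref{thm:small} at $d=0.45$, $\beta=0.4$, or either theorem at a fixed $\epsilon>0$. Theorem~\ref{thm:large} uses narrow windows and prepared initial laws, and says nothing about typical inputs or basin sizes. The case $\gamma=1$ also remains open.

\section{Appendix}

We prove Proposition~\ref{prop:escape}. Reset the clock to $0$. We use Gaussian noise and discard events of probability at most $\sigma^{10}$, such as a noise variable exceeding $\ell$. Put
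\[
b_{i,n}=z_{i,n}-\sigma\xi_{i,n-1},\qquad V_n=\sum_i\bar\Phi(|b_{i,n}|/\sigma),\qquad V_*=N^{1/10000}.
\]
Given the past, $V_n$ is the expected number of neurons that the last noise carries across the threshold. When it is large, many spike counts are likely, and some of them lead away from further cuts.

\begin{lemma}\label{lem:scatter}
Fix a history of the network up to time $n-1$, and write $V=V_n$. Suppose that \textup{(a)} $\ell^{1/10}\le V\le V_*$ and $\Gamma=V^{200}$, or \textup{(b)} $V\ge V_*/2$ and $\Gamma=N^{0.51}$. Let $k=\lceil\log_\rho\Gamma\rceil$. There is a set $\mathcal D$ of decision vectors at time $n$, of probability at least $1/V$ in case \textup{(a)} and $N^{-0.03}$ in case \textup{(b)}, with the following property. At the given constant input, any two continuations of the history that use the same vector in $\mathcal D$ take the same decisions at times $n+1,\dots,n+k$.
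\end{lemma}

\begin{proof}
Call neuron $i$ a candidate if $|b_{i,n}|\le h$. The number of firing candidates is a sum of independent Bernoulli variables, with some mean $Np_0$ and variance in $[V/3,V]$. Put $K=\min(\sqrt V,N^{0.48})$.

For $|p-p_0|\le K/N$, construct a history as follows. At time $n$, place noncandidates at $b_{i,n}$ and candidates at $0$. Split each candidate into two copies with the same past. The first copies, of total weight $p$, fire and form a cluster $A$. The second copies do not fire and form a cluster $B$. Continue without errors. By Lemma~\ref{lem:volley}, $n$ is the first or third step of a volley, and no particle is within $\eta/2$ of $0$ at time $n+1$.

\emph{Rigidity.} On an interval of constant decisions, first omit the terms containing $q$. The derivatives in $p$ of the mean and of each particle then satisfy
\[
\dot Z_{j+1}=\rho\dot Z_j-(\chi_{A,j}-\chi_{B,j}),\qquad v_{j+1}=\dot Z_j+\eta v_j,\qquad\dot Z_n=v_n=0.
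\]
In the current volley, the differences $\chi_A-\chi_B$ are $(1)$, $(1,-1,0)$ or $(1,-1,1)$. In a later volley entered with $A$ above $B$, they are $(0,0,0)$, $(0,0,1)$, $(1,-1,0)$ or $(1,-1,1)$. Discount step $j$ by $\rho^{n-j}$. All partial sums within such a volley are nonnegative, and in the current volley they exceed $\eta/2$. If the last entry is $0$, then $A$ leaves the volley above $B$. If it is $1$, that entry outweighs all later volleys, because $\rho^{-L}=O(\sqrt\eta)$. Consequently
\[
\tfrac13\eta\rho^{j-n}\le-v_j\le4\rho^{j-n}\qquad(j\ge n+2).
\]

Choose $n_1=n_1(\eta)$ so that the lower bound exceeds $2\eta^{-3}$ at $j=n+n_1$. For small $\beta_0(\eta)$, restoring $q$ changes the velocities at times $n+2,\dots,n+n_1$ by a relative amount at most $\eta$. Afterwards the exact recursion is
\[
v\mapsto Mv+(z_A-z_B)\mathbf1.
\]
The relative contributions of its last term sum to $O(\eta^2)$. The dependence of the weights on $p$ contributes a relative error $O(N^{-1/2})$ at each of $k=O(\ell)$ steps. The lengths are at most $CK\Gamma^{1.01}/N=o(1)$. The comparison of matrices in Sec.~\ref{sec:small} therefore shows that the family is rigid from time $n+2$ on.

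\emph{Choice of spike counts.} Prune through time $n+k$. By \eqref{retain}, the remaining interval $I^*$ satisfies
\[
N|I^*|\ge K\Gamma^{-\alpha}/C\to\infty.
\]
All lengths involved exceed $1/N$. Since $\gamma<1$, we have $1/N\gg h$, so Lemma~\ref{lem:prune} applies at each step.

Let $\mathcal D$ consist of the vectors in which noncandidates decide $H(b_{i,n})$ and $Np$ candidates fire, with $p$ in the middle third of $I^*$. These counts lie within $\sqrt3$ standard deviations of the mean. The Berry--Esseen error is $O(V^{-1/2})$, so
\[
\Pr(\mathcal D)\ge\frac{K\Gamma^{-\alpha}}{C\sqrt V}.
\]
This gives both probability bounds.

\emph{Insensitivity to errors.} Take any continuation using a vector in $\mathcal D$, and match each neuron with the corresponding particle of member $p$. While the decisions agree, they stay within $Ch$ of each other up to time $n+n_1$. The decisions agree at $n+1$. From $n+2$ to $n+n_1$, each neuron lies between its positions in the two end members of $I^*$, at distance much larger than $h$ from both. These positions have the same sign, so the decisions continue to agree.

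At time $n+n_1$, the smallest distance $D$ between a neuron and its position in an end member is at least $\eta^{-3}|I^*|/2$. In each further step it becomes at least
\[
(1+\eta/2)D-4|I^*|-h\ge D.
\]
The ordering, and hence the agreement of decisions, persists through time $n+k$.
\end{proof}

Write $\xi_{i,0}=t/\sqrt N+\xi_i^\perp$, where $t$ is standard normal and independent of all remaining noise. An \emph{arc} is a family obtained by varying $t$ in an interval $I\subset[-1,1]$, chosen as a function of the remaining noise. The true trajectory lies on it with conditional probability at least $\varphi(1)|I|$. An arc can be started in the same way at a later time. Call it \emph{wide} if its length lies in $[\sigma\ell^3,\eta/10]$. Steps 1--3 show that, with probability at least $\sigma^{0.05}$, the true trajectory lies on a wide arc within $C\ell$ steps.

For $|x-x'|\le\ell^{-2}$, Gaussian tail estimates give
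\begin{equation}
\bar\Phi(|x'|)\le(1+o(1))\bar\Phi(|x|)+\sigma^{10},\qquad\varphi(x')\le2\ell\,\bar\Phi(|x|)+\sigma^{10}.\label{mills}
\end{equation}
Consider an arc with $s_n\le\sigma\ell^{-3}$. By a union bound, the probability that the last noise cuts it, by placing a neuron of some member at $0$, is at most
\begin{equation}
C\ell(V_n+1)s_n/\sigma,\label{cut}
\end{equation}
where $V_n$ may be evaluated at any member. This also holds at $n=1$, since $\xi_i^\perp$ is normal with variance $1-1/N$.

\emph{Step 1: many neurons near the threshold.} Suppose an arc with $s_n\le3\sigma\ell^3$ has a member $t_0$ for which
\begin{equation}
V:=V_n(t_0)\ge\ell^{1/10},\qquad s_n\ge\sigma V^{-100}.\label{hit}
\end{equation}
For $n\ge2$, this is known before the last noise is revealed. If necessary, shorten the arc around $t_0$ to length $\sigma\min(V,V_*)^{-100}$. This retains a fraction at least $\ell^{-4}N^{-0.01}$.

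If $V\le V_*$, then \eqref{cut} is $o(1/V)$. With probability at least $1/(2V)$, the arc is uncut and its decisions lie in the set $\mathcal D$ for $t_0$. At time $n$, every member is a continuation of the history of $t_0$ with error below $h$. By Lemma~\ref{lem:scatter}(a), the decisions stay constant along the arc for $k$ more steps. Its length then lies between $\sigma V^{98}$ and $C\sigma V^{102}$, so it is wide.

If $V>V_*$, then every member has $V_n\ge V_*/2$ by \eqref{mills}. Apply Lemma~\ref{lem:scatter}(b) to the true trajectory, and start a new arc with the next noise. Its initial length is $2\sigma/\sqrt N$, and it grows uncut to a length between $\sigma N^{0.004}$ and $\sigma N^{0.02}$. In either case, reaching a wide arc from \eqref{hit} costs a probability factor of at least $\ell^{-5}N^{-0.04}$.

\emph{Step 2: short arcs.} If $V_1>V_*$, apply the preceding paragraph at once. Otherwise start with $I=[-1,1]$, which by \eqref{cut} is cut at time $1$ with probability $o(1)$. While $Q=\sigma/s_n>\ell^{10}$ and \eqref{hit} fails, we have $V_n<Q^{1/100}$. Each such step cuts the arc with probability at most $\ell^{-8}$. Thus, with probability $1-o(1)$, within $C\ell$ steps either \eqref{hit} occurs, or the arc remains uncut through a time $n_0$ with $\sigma\ell^{-10}/2\le s_{n_0}\le\sigma\ell^{-10}$.

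\emph{Step 3: crossing the noise scale.} In the second case, form a planned family $\hat z_{i,n}(t)$ by continuing without noise. Until its length first reaches $\sigma/10$, impose the decisions of the central member on all members. Afterwards prune, until the length first reaches $2\sigma\ell^3$. Pruning is allowed because more than $\log\ell$ noiseless steps have passed, so that $E_n=o(\sigma)$.

The plan lasts $k$ steps, with $\rho^k\le\ell^{14}$. It gives nested intervals $I_n$, of length at least $1/\ell$. Fix $t_1$ in the last one. By \eqref{retain}, its number $j_1$ of critical steps satisfies $1000^{j_1}\le\ell^{1/4}$. Define independent Gaussian processes by
\[
\zeta_{i,n_0}=0,\qquad\zeta_{i,n+1}=g'(\hat z_{i,n}(t_1))\zeta_{i,n}+\xi_{i,n}.
\]
We may assume that they are bounded by $2\ell$, and their population mean by $2\ell/\sqrt N$. While the true decisions follow the plan, the largest remainder $r_n=\max_i|z_{i,n}-\hat z_{i,n}-\sigma\zeta_{i,n}|$ obeys
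\[
r_{n+1}\le(1+2\eta)r_n+2\sigma\ell/\sqrt N+\sigma^2\ell^5.
\]
Hence $r_n\le\sigma\ell^{-3}$, uniformly on $I_n$.

Let $\varsigma_{i,n}=\pm1$ be the planned side of the threshold, and put
\[
D_{i,n}=\min_{t\in I_n}\varsigma_{i,n}\hat z_{i,n}(t)/\sigma\ge-1/5.
\]
Say that neuron $i$ \emph{deviates} at $n$ if $\varsigma_{i,n}\zeta_{i,n}\le-D_{i,n}+2\ell^{-3}$. Until a deviation occurs, the true decisions follow the plan on all of $I_n$. Let $\pi_{i,n}$ be the probability of this deviation, and put $\Pi_n=\sum_i\pi_{i,n}$. At steps that are not critical for $t_1$, we have $\Pi_n\le\sigma$.

Let $n_*$ be the first critical step, say the $j$th, with $\Pi_{n_*}>1000^j\ell^{1/4}$. Let $\Sigma$ be the sum of $\Pi_n$ before $n_*$, or over the whole plan if there is no such step. Then $\Sigma\le\ell^{0.6}$, and $\Sigma\le\Pi_{n_*}/500$ if $n_*$ exists.

We bound the probability of no deviation during these steps. A neuron with $\sum_n\pi_{i,n}\le1/2$ avoids deviations with probability at least $\exp(-2\sum_n\pi_{i,n})$. There are at most $2\Sigma$ other neurons. Each of them avoids deviations if $\varsigma_{i,n}\xi_{i,n-1}\in[1,2]$ at every step, which has probability at least $\ell^{-C}$. By independence, the total probability is at least
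\[
\exp(-C\Sigma\log\ell)=\sigma^{o(1)}.
\]
On this event, the true lengths agree with the planned ones within a factor $1+o(1)$. If $n_*$ does not exist, we have reached a wide arc.

If $n_*$ exists, each minimum $D_{i,n_*}$ is attained at an endpoint of $I_{n_*}$. One endpoint $t_0$ therefore accounts for at least half of $\Pi_{n_*}$. For the corresponding neurons, put
\[
Y_i=\bar\Phi(|D_{i,n_*}-O_i|),\qquad O_i=-\varsigma_{i,n_*}(\zeta_{i,n_*}-\xi_{i,n_*-1}).
\]
Here $O_i$ is centered normal with variance at most $5\eta^2$. We claim that $\mathbb EY_i\ge\pi_{i,n_*}/10-\sigma^{10}$. Write $D=D_{i,n_*}$. If $D\le1$, then $\mathbb EY_i>0.1$. If $D>1$, then $\mathbb EY_i\ge0.4\bar\Phi(D)$, and
\[
\Pr(O_i+\xi\ge D)\le\mathbb EY_i+\Pr(O_i>D)\le3.5\,\mathbb EY_i
\]
for an independent standard normal $\xi$. The claim follows from \eqref{mills}.

Condition on no deviation before $n_*$. The $Y_i\in[0,1]$ remain independent, and the sum of their means is at least $\Pi_{n_*}/20-1-\Sigma\ge\Pi_{n_*}/25$. By Chebyshev's inequality, $\sum_iY_i\ge\Pi_{n_*}/50$ with conditional probability at least $1/2$. The remainder bound and \eqref{mills} then give $V_{n_*}(t_0)\ge\ell^{1/5}$. Since $s_{n_*}\ge\sigma\ell^{-11}$, condition \eqref{hit} holds, and the last noise has not been used. Step 1 applies.

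In all cases, the true trajectory reaches a wide arc with probability at least $\sigma^{o(1)}N^{-0.04}\ge\sigma^{0.05}$.

\emph{Step 4: return to a free state.} Prune the wide arc, now with the true noise, until its length reaches $\eta/10$. This is allowed because $\sigma\ell^3\gg h$. It takes $k$ steps with $\rho^k\le\sigma^{-2}$, and retains a fraction at least $10^{-4}\sigma^{2\alpha}$. Then merge for $\ell$ steps. The final length is at least $10^{-6}\eta$, and the velocities grow by at most $\rho^{1.01\ell}$, so merging retains a fraction at least $\sigma^{2\eta}/C$.

With probability at least $\sigma^{0.06}$, the true trajectory lies on the final arc, at a time not exceeding $C\ell$. Its diameter is at most $4(2\eta)^{\ell-3}+3\sigma\ell\le h$. Given the remaining noise so far and the event $t\in I$, its mean has density at most $C$, by rigidity. Lemma~\ref{lem:scalar} shows that it is then free until time $2\ell^2$, except with conditional probability $O(\ell^2h+\ell^2\sigma^{1/2})$. This proves Proposition~\ref{prop:escape}. \qed

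\end{document}
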